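# Melting ICE-BeeM: The Number of Features of a Conditional Energy-Based Model After Noising

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable conditional energy-based models assume that the energy is a dot product of finitely many features. Denoising score matching, however, fits them to data with added Gaussian noise. We ask how many features the noised data need when the clean data follow such a model with $k$ features and freely varying coefficients. Under mild conditions, no finite number suffices unless the model is Gaussian: otherwise the excess loss with $n$ features is at least $e^{-Cn}$. For generic features on a compact domain of dimension at least $k$, the optimal excess loss is $\exp(-\Theta(n^{1/k}))$. Noise therefore turns $k$ features into $\Theta(\log^k(1/\varepsilon))$ at accuracy $\varepsilon$. These lower bounds follow from a general theorem relating low-rank approximation of a log-partition function to the geometry of its complex zeros.

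## 1 Introduction

The ICE-BeeM model of Khemakhem et al. (2020) has conditional densities $p(x|y)\propto\exp(-f(x)\cdot g(y))$. Its log-densities all lie in one finite-dimensional space. This property makes the features identifiable up to an affine map. It also underlies transfer learning, where a new class is fitted by choosing new coefficients for old features.

On images, the model is trained by conditional denoising score matching (CDSM). The target of CDSM is the convolution of $p(\cdot|y)$ with a Gaussian. Suppose that the clean data follow the model exactly. *Do the noised data follow it too, perhaps with more features? If not, how many features does a given accuracy require?* The universal approximation theorem of Khemakhem et al. gives no count.

Our first contribution is a dichotomy. Gaussian models keep finitely many features, and all others need at least a constant times $\log(1/\varepsilon)$ for excess loss $\varepsilon$.

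Our second and main contribution is the exact order for generic features, which is $\log^k(1/\varepsilon)$. The upper bound expands in polynomials of $g(y)$. The lower bound shows that no pair of feature extractors, however expressive, saves more than a constant factor in the number of features.

Finally, we quantify the loss at small noise levels, and show that changing the type of noise does not restore an exact model.

## 2 Noised conditional energy-based models

This section states the results. The proofs are in Appendix A.

### 2.1 Model definition

Let $\mu$ be a nonzero $\sigma$-finite measure on $\mathbb R^d$ and let $f:\mathbb R^d\to\mathbb R^k$ be measurable. Since $x$ depends on $y$ only through $\eta=-g(y)$, we use $\eta$ as the conditioning variable:
$$p_\eta(dx)=Z(\eta)^{-1}e^{\eta\cdot f(x)}\mu(dx).\tag{1}$$
In ICE-BeeM, $\mu$ is Lebesgue measure on a set $\mathcal X$. A general $\mu$ also covers the independently modulated component model of the same paper.

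**Standing assumption.** There is an open ball $B\subset\mathbb R^k$ on which $Z$ is finite and the law of $\eta$ dominates a positive multiple of Lebesgue measure.

This strengthens the usual requirement that $g$ take $k+1$ affinely independent values. Corollary 1 treats finitely many classes.

Let $q_\eta$ be the density of $u=x+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. Up to an additive constant, the population CDSM objective is the mean squared error in the score $\nabla\log q_\eta$ (Vincent, 2011; Khemakhem et al., 2020, Appendix B.1).

**Definition 1 (Excess loss).** For $n\ge1$, let
$$\mathcal L_n=\inf_{\tilde f,\tilde g}\ \mathbb E\,\Big\|\nabla\log q_\eta(u)+\sum_{j=1}^n\tilde g_j(\eta)\nabla\tilde f_j(u)\Big\|^2,$$
where the $\tilde f_j$ are locally Lipschitz and the $\tilde g_j$ are measurable.

Our lower bounds also hold when the $\nabla\tilde f_j$ are replaced by arbitrary measurable vector fields. Our upper bounds use smooth features $\tilde f_j$ and normalizable densities. The constants $c,C>0$ may depend on the model and, except in Theorem 3, on $\sigma$.

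### 2.2 Exact representation

**Definition 2 (Gaussian type).** Model (1) is of *Gaussian type* if there is a subspace $V\subset\mathbb R^d$ such that:

- $\mu$ is the product of Lebesgue measure on $V$ and a measure on $V^\perp$;
- $f$ agrees $\mu$-a.e. with a polynomial map of degree at most two in the $V$-coordinate.

The conditionals are then Gaussian on $V$, times an independent factor that does not depend on $\eta$. If $\mu$ has compact support, Gaussian type means that $f$ is constant.

**Theorem 1.** *Let $\sigma>0$, and assume one of the following:*

1. *$\mu$ has compact support.*
2. *$\mu$ is Lebesgue measure on a measurable set $\mathcal X$, and $p_\eta$ has a bounded density for each $\eta\in B$.*

*If the model is of Gaussian type, then $\mathcal L_n=0$ for $n\ge1+d(d+3)/2$. Otherwise $\mathcal L_n\ge e^{-Cn}$ for all $n$.*

**Corollary 1.** *Consider models that satisfy the assumptions of Theorem 1 and are not of Gaussian type.*

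*(a) If $\eta_1,\dots,\eta_M$ are drawn independently from a density on $B$, their noised scores are almost surely linearly independent. An exact model of these $M$ classes thus needs $M$ features.*

*(b) If two such models, noised at levels $\sigma,\sigma'\ge0$, give the same conditional laws given $y$, then $\sigma=\sigma'$ and their clean conditional laws agree.*

Theorem 1 also applies to guidance in diffusion models. Take $\mu$ to be a compactly supported data distribution, $f$ the logarithm of a positive nonconstant class probability, and $\eta$ the guidance weight. No finite collection of vector fields, combined with weight-dependent coefficients, gives the correct noised scores over an interval of weights.

Some assumption on $\mu$ is needed. Take $\sigma=1$, $f(x)=x_1-\sin x_2$ and $\mu(dx)=\exp(|x|^2/2-f(x)^2-x_2^2)\,dx$ on $\mathbb R^2$. Integrating in the variables $(f,x_2)$ gives $q_\eta\propto e^{\eta u_1/2}q_0$, so $\mathcal L_2=0$.

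### 2.3 Approximation capability

#### 2.3.1 Fixed noise level

**Theorem 2.** *Let $\sigma>0$. Assume that $\eta$ is bounded, and that $\mu$ is finite with compact support $\mathcal X$ not contained in a hyperplane.*

*(a) For every bounded $f$, we have $\mathcal L_n\le C\exp(-cn^{1/k})$ for all $n$.*

*(b) If $k\le d$, there is an open dense set $\mathcal G\subset C(\mathcal X,\mathbb R^k)$ such that every $f\in\mathcal G$ satisfies $\mathcal L_n\ge\exp(-Cn^{1/k})$ for all $n$.*

*(c) If a finite-dimensional linear space of feature maps meets $\mathcal G$, then almost all its elements lie in $\mathcal G$.*

The range $k\le d$ is that of the strong identifiability theorem of Khemakhem et al. Since $\mathcal G$ is open, every universal class of networks contains a member of $\mathcal G$. By (c), almost every choice of that member's final linear layer also lies in $\mathcal G$.

Genericity cannot be replaced by a full-rank Jacobian. Let $f(x)=x$ and let $\mu$ be Lebesgue measure on $\mathcal X$. Appendix A.3 shows that
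$$\mathcal L_n=e^{-\Theta(n)}\ \text{ on the cube }[0,1]^d,\qquad \mathcal L_n=e^{-\Theta(n^{1/d})}\ \text{ on the unit ball}.\tag{2}$$
The cube also shows that the rate in Theorem 1 is optimal.

#### 2.3.2 Small noise

The next result fixes the number of features and lets $\sigma$ decrease. Write $n_j=\binom{k+j}{k}$.

**Theorem 3.** *Let $\mu$ be Lebesgue measure on a convex body. Assume that $x\mapsto\eta\cdot f(x)$ is almost surely $L$-Lipschitz, and fix $j\ge1$.*

*(a) If $\sigma L\le1/4$, then $\mathcal L_{n_j}\le64L^2(2\sigma L)^{2j}$.*

*(b) There is a nonzero polynomial $P_j$ in finitely many derivatives of $f$ with the following property. If $f$ is smooth near an interior point where $P_j\ne0$, then $\mathcal L_n\ge c\,\sigma^{4j}$ for all $n\le n_{j+1}-2$ and all small $\sigma$.*

Thus $k+1$ features give excess loss $O(\sigma^2)$, with no dependence on $d$. High orders are expensive: for $k=50$ and generic smooth $f$, excess loss $o(\sigma^4)$ requires at least $1325$ features.

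### 2.4 Other noise distributions

**Theorem 4.** *Assume that $\mu$ is finite and $f$ is bounded. Let $T(u|x)$ be a transition density on a connected open set of values $u$, and assume that it is positive, bounded and continuous in $u$. Put $q_\eta(u)=\int T(u|x)\,p_\eta(dx)$. If the functions $\log q_\eta$, $\eta\in B$, span a finite-dimensional space, then $q_\eta$ does not depend on $\eta$.*

Such a channel either erases all information about $\eta$ or requires infinitely many features.

## 3 Zeros of the partition function

We now describe the source of the lower bounds in Theorems 1 and 2. Rescale $x$ so that $\sigma=1$, and define
$$F(u,\eta)=\int e^{u\cdot x+\eta\cdot f(x)-|x|^2/2}\,\mu(dx),\qquad\text{so that}\qquad\nabla\log q_\eta(u)=-u+\frac{\nabla_uF}{F}.\tag{3}$$
Dot products of complex vectors are bilinear throughout. Let $\Omega$ be the interior of the convex set $\{Z<\infty\}$. Then $F$ is holomorphic on $\mathbb C^d\times(\Omega+i\mathbb R^k)$, and
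$$|F(u,\eta)|\le e^{|\operatorname{Re}u|^2/2}Z(\operatorname{Re}\eta).\tag{4}$$

The complex zeros of $F$ are poles of the score. A finite sum of products cannot have poles in $u$ that move with $\eta$. The next definition counts the directions in which they move.

**Definition 3 (Rank of a zero).** Let $r\ge1$. A point $P$ is a *zero of rank at least $r$* if $F=\Phi^m$ near $P$, for an integer $m\ge1$ and a holomorphic $\Phi$ that satisfies, at $P$,
$$\Phi=0,\qquad\nabla_u\Phi\ne0,\qquad\nabla_\eta\Phi\ne0,\qquad\operatorname{rank}\begin{pmatrix}0&\nabla_\eta\Phi^T\\ \nabla_u\Phi&\nabla_u\nabla_\eta^T\Phi\end{pmatrix}\ge r+1.$$
The zero is *simple* if $m=1$.

For $r=1$, the last condition follows from the others. Multiplying $\Phi$ by a nonvanishing function changes the bordered matrix by invertible row and column operations, so it preserves the rank.

**Theorem 5.** *Let $F$ be any holomorphic function on a connected open set $D\subset\mathbb C^d\times\mathbb C^k$ with a zero of rank at least $r$. Let $U\subset D\cap\mathbb R^{d+k}$ be an open box on which $F\ne0$. There is a constant $C$ such that, for all $n\ge1$ and all measurable $\alpha_j,\beta_j$,*
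$$\Big\|\frac{\nabla_uF}{F}-\sum_{j=1}^n\alpha_j(u)\beta_j(\eta)\Big\|_{L^2(U)}\ge\exp(-Cn^{1/r}).$$

One zero suffices, however far it lies from $U$. The proof, in Appendix B, builds a large diagonally dominant matrix near the zero and transports a bound on its determinant to $U$.

The joint law of $(u,\eta)$ dominates a multiple of Lebesgue measure on a small box, and the term $-u$ in (3) costs one product. Hence
$$F\text{ has a zero of rank at least }r\quad\Longrightarrow\quad\mathcal L_n\ge\exp(-Cn^{1/r}).\tag{5}$$

## 4 Relation to previous work

Identifiability results for dot-product models compare two members of a given family (Khemakhem et al., 2020; Roeder et al., 2021; Yi et al., 2026). We study whether the training target belongs to the family, and its distance from it. George and Macris (2026) analyze a different rank constraint in denoising score matching, with random features and Gaussian data.

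Du et al. (2023) observed that noising does not commute with products or tempering of densities. Bradley et al. (2025) gave a factorization condition under which a particular linear combination of scores is nevertheless exact. These results concern prescribed fields and coefficients. Ours allow arbitrary fields and coefficients, and determine how many are needed.

Classical closure results include the characterization of exponential location families (Ferguson, 1962) and of exponential families consistent under marginalization (Shalizi and Rinaldo, 2013). The latter keeps the natural parameter fixed, whereas Theorems 1 and 4 allow any new parameterization of any finite dimension. The use of Hadamard factorization to characterize Gaussians goes back to Cramér (1936).

Upper bounds for analytic kernels are well developed (Little and Reade, 1984; Webb, 2025), and Theorem 2(a) uses the standard Chebyshev argument. Paul (2026) studies Yang–Lee zeros of noised densities in connection with phase transitions. We know of no earlier lower bound of the form of Theorem 5.

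Several ingredients are borrowed. The bordered matrix is the one that defines rotational curvature (Phong and Stein, 1986). Diagonal dominance on separated points is familiar from interpolation in Bergman spaces (Rochberg, 1982). The exceptional-set argument in Appendix A.3 is due to Lelong and Tsuji (see Eremenko, 2006). The scaling argument for Theorem 3(b) parallels the flat limit of kernel matrices (Barthelmé and Usevich, 2021).

## 5 Conclusion

Under our assumptions, denoising score matching is exactly specified for a dot-product model only in the Gaussian case. Generically, the price of noise is $\Theta(\log^k(1/\varepsilon))$ features. The obstruction concerns the marginal law of the noised data. The law of $x$ given $(u,y)$ keeps the clean features, so recovery likelihood (Gao et al., 2021) is not affected.

We have not determined the constants in the exponents, the generic rate at fixed $\sigma$ when $k>d$, or the exact power of $\sigma$ between the two bounds of Theorem 3.

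# Appendix

Appendix A proves the results of Section 2. Appendix B proves Theorem 5 and does not depend on Appendix A.

We use Hadamard's theorem in the following form. If two nonzero entire functions of one variable have order at most $\rho$ and the same zeros with multiplicity, then their quotient is $e^Q$ for a polynomial $Q$ of degree at most $\rho$.

## A Noised conditional energy-based models

### A.1 Proof of Theorem 1

For a model of Gaussian type, $q_\eta$ is a Gaussian on $V$ times a fixed density on $V^\perp$. The logarithm of that density and the monomials of degrees one and two are then sufficient features.

By (5), it remains to show that the model is of Gaussian type whenever $F$ has no zero of rank at least one. In that case, Lemma 1 below gives
$$F(u,\eta)=e^{Q(u)}F(u,\eta')\qquad(\eta,\eta'\in B),\tag{6}$$
where $Q$ is a real polynomial of degree at most two that depends on $\eta,\eta'$.

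**Compact support.** Here Lemma 1 shows that $Q$ is affine. By uniqueness of Laplace transforms, $e^{\eta\cdot f-|x|^2/2}\mu$ is a multiple of a translate of $e^{\eta'\cdot f-|x|^2/2}\mu$. The two measures have the same compact support, so the translation is zero. Thus $(\eta-\eta')\cdot f$ is constant for all $\eta,\eta'\in B$, and $f$ is constant.

**Lebesgue base measure.** Fix $\eta\in B$ and put $h=\eta\cdot f$, which is essentially bounded above on $\mathcal X$. For $s$ in a small open interval $I\ni1$, let
$$\nu_s=e^{sh-|x|^2/2}\mathbf 1_{\mathcal X},\qquad Q_s(u)=\log\frac{F(u,s\eta)}{F(u,\eta)}.$$
The coefficients of the quadratic polynomial $Q_s$ are analytic in $s$.

*Step 1: a convolution identity.* For real $u$, the derivative $\partial_sQ_s(u)$ is an average of $h$, so it is at most $\operatorname{ess\,sup}h$. The Hessian $A(s)$ of $Q_s$ therefore satisfies $A'(s)\preceq0$. Define $V$ by $V^\perp=\bigcap_s\ker A'(s)$.

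Let $s<t$. The matrix $A(s)-A(t)$ is positive semidefinite. A vector in its kernel is annihilated by $A'$ on $[s,t]$, and hence on $I$ by analyticity. So its kernel is exactly $V^\perp$. Since $Q_s-Q_t$ is bounded below, its linear coefficient lies in $V$. Thus $e^{Q_s-Q_t}$ is the Laplace transform of a positive multiple $\gamma_{st}$ of a nondegenerate Gaussian on $V$, and
$$\nu_s=\nu_t*\gamma_{st}.\tag{7}$$
If $V=0$, then $h$ is constant and the conclusion of Step 3 already holds. Assume $V\ne0$.

*Step 2: $h$ is quadratic along $V$.* Write $x=(w,z)\in V\oplus V^\perp$. Choose $s_0<1<s_1$ in $I$ with $1=\theta s_0+(1-\theta)s_1$ and $\theta$ irrational. Let $I_0\subset I$ be a countable dense set containing these three points. For almost every $z$, identity (7) holds on the fibre over $z$ for all $s<t$ in $I_0$.

On such a fibre, $\nu_s(\cdot,z)$ is the Gaussian convolution of a nonnegative integrable function. It therefore agrees a.e. with an entire function $E_s$ of order at most two, which is either identically zero or positive on $V$. Consequently $\mathcal X=V\times\mathcal X'$ up to a null set.

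For almost every $z\in\mathcal X'$, we have $E_1=E_{s_0}^\theta E_{s_1}^{1-\theta}$ on $V$. Restrict to a real line, complexify it, and take residues of logarithmic derivatives. At every point, the vanishing orders satisfy
$$\operatorname{ord}E_1-\operatorname{ord}E_{s_1}=\theta\,(\operatorname{ord}E_{s_0}-\operatorname{ord}E_{s_1}).$$
Since $\theta$ is irrational, the three orders coincide. Apply Hadamard's theorem to $E_{s_1}/E_{s_0}=e^{(s_1-s_0)h}$. The analytic version of $h(\cdot,z)$ has degree at most two on every line, and hence on $V$. Since $e^h$ is integrable,
$$h(w,z)=c(z)-\tfrac12(w-w_0(z))^T\Lambda(z)(w-w_0(z)),\qquad\Lambda(z)\succ0.$$

*Step 3: $h$ does not depend on $z$.* By (7), the Laplace transforms of $\nu_s(\cdot,z)$ and $\nu_1(\cdot,z)$ have ratio $e^{Q_s}$ on $V$. Evaluating these Gaussian integrals and differentiating in $s$ gives, for $u\in V$,
$$\partial_sQ_s(u)=c-\tfrac12\operatorname{tr}\big(\Lambda(\mathrm{Id}+s\Lambda)^{-1}\big)-\tfrac12(u-w_0)^T\Lambda(\mathrm{Id}+s\Lambda)^{-2}(u-w_0).$$
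The right side is rational in $s$, and the left side does not involve $z$. So the value of the right side at $s=0$, namely $h(u,z)-\frac12\operatorname{tr}\Lambda(z)$, does not depend on $z$. Its Hessian determines $\Lambda(z)$, so $h$ does not depend on $z$ either. We conclude that $h$ is quadratic in $w$ alone and that $\mathcal X'$ has finite measure.

*Conclusion.* No nonzero translation preserves a set of finite positive measure. Hence $V$ is exactly the group of translations preserving $\mathcal X$ up to null sets, and it does not depend on $\eta$. Taking $k$ linearly independent values of $\eta$ shows that the model is of Gaussian type. ∎

**Lemma 1.** *If the function $F$ in (3) has no zero of rank at least one, then (6) holds. If $\mu$ also has compact support, then $Q$ is affine.*

*Proof.* Near a regular point of the zero set, write $F=\Phi^m$ with $d\Phi\ne0$. At each nearby zero, one of $\nabla_u\Phi$ and $\nabla_\eta\Phi$ vanishes. Locally the zero set is a connected complex manifold, so one of the two vanishes identically on it. The zero set is therefore locally a cylinder, and $F$ is a nonvanishing function times a function of $u$ alone or of $\eta$ alone.

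It follows that $\mathcal H=\nabla_u\nabla_\eta^T\log F$ extends holomorphically across the regular zeros. The singular zeros have codimension at least two, so $\mathcal H$ extends across them too, by Riemann's second extension theorem. The entire function
$$Q(u)=\log\frac{F(0,\eta)}{F(0,\eta')}+\int_0^1\!\!\int_0^1u^T\mathcal H\big(su,\eta'+t(\eta-\eta')\big)(\eta-\eta')\,ds\,dt$$
satisfies (6) for real $u$, and hence for all $u$. By (4), $F(\cdot,\eta)$ has order at most two. Its order is at most one when $\mu$ has compact support. Hadamard's theorem on each complex line through the origin now bounds the degree of $Q$. ∎

### A.2 Proof of Corollary 1

(a) By Appendix A.1 and Theorem 5, the scores with $\eta\in B$ span an infinite-dimensional space. Let $W$ be a finite-dimensional space of vector fields. Some finite linear combination of point evaluations annihilates $W$ but not all these scores. Applied to $\nabla\log q_\eta$, it gives a nonzero analytic function on $B$. So $\nabla\log q_\eta\notin W$ for almost every $\eta\in B$, and the claim follows by induction on $M$.

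(b) Suppose that $\sigma>\sigma'$. Cancelling Gaussian characteristic functions shows that the first model, noised at level $(\sigma^2-\sigma'^2)^{1/2}$, equals the second clean model. Its log-densities then span a finite-dimensional space, which contradicts Theorem 1. By symmetry $\sigma=\sigma'$, and the same cancellation identifies the clean laws. ∎

### A.3 Proof of Theorem 2

**Upper bound.** For real $u$ and $|\operatorname{Im}\eta|\sup|f|\le1$, we have
$$\operatorname{Re}F(u,\eta)\ge\cos(1)\,F(u,\operatorname{Re}\eta),\qquad|\nabla_uF(u,\eta)|\le CF(u,\operatorname{Re}\eta).$$
Take a cube containing the support of $\eta$, and let $\ell(u,\eta)=\log(F(u,\eta)/F(u,0))$. Both $\ell$ and $\nabla_u\ell$ are holomorphic in $\eta$ and bounded on a fixed complex neighbourhood of the cube, uniformly in $u\in\mathbb R^d$.

Truncate the tensor Chebyshev expansion of $\ell$ in $\eta$ below degree $J$ in each variable. The truncation commutes with $\nabla_u$, so its gradient has uniform error at most $Ce^{-cJ}$. Its $J^k$ coefficients are bounded smooth functions of $u$. Together with the feature $\log q_0$, they give $\mathcal L_{J^k+1}\le Ce^{-cJ}$. This proves (a).

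**The set $\mathcal G$.** Call a bounded $f$ *nondegenerate* if $F$ has a simple zero of rank at least $k$. Let $\mathcal G$ consist of the continuous nondegenerate maps. The lower bound in (b) is then (5).

Nondegeneracy means that at some zero of $F$, three quantities are nonzero: a derivative $\partial_{u_i}F$, a derivative $\partial_{\eta_j}F$, and a minor of order $k+1$ of the bordered matrix. By Hurwitz's theorem in the variable $u_i$, this persists under small locally uniform perturbations of $F$. So $\mathcal G$ is open. It is also invariant under nonzero scalings of $f$.

**$\mathcal G$ is nonempty.** Let $\rho_u$ be the probability measure proportional to $e^{u\cdot x-|x|^2/2}\mu$, and let $\bar x$ be the mean of $\rho_0$. Choose $x_1,\dots,x_k\in\mathcal X$ with the $x_i-\bar x$ linearly independent. Let $A_i$ be small disjoint balls around them, and take $f=(\mathbf 1_{A_1},\dots,\mathbf 1_{A_k})$. Near $u=0$,
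$$F(u,\eta)=F(u,0)\,(1+a\cdot b),\qquad a_i=\rho_u(A_i),\quad b_i=e^{\eta_i}-1.$$
The gradients $\nabla a_i(0)=\int_{A_i}(x-\bar x)\,d\rho_0$ are independent when the balls are small. In particular $0<a_1(0)<1$.

There is a zero at $u=0$, $e^{\eta_1}=1-1/a_1(0)$ and $\eta_2=\dots=\eta_k=0$. The maps $u\mapsto a$ and $\eta\mapsto b$ are submersions there. In the variables $(a,b)$, the bordered determinant of $1+a\cdot b$ is $-a\cdot b=1$. So $f$ is nondegenerate.

Now approximate $f$, $\mu$-a.e., by uniformly bounded continuous maps. Their functions $F$ converge locally uniformly, so these maps eventually lie in $\mathcal G$.

**Density and (c).** We claim that for every $f^*\in\mathcal G$ and every continuous $f$,
$$f+tf^*\in\mathcal G\quad\text{for almost every real }t.\tag{8}$$
Density follows at once, and (c) follows by Fubini's theorem.

By openness and scaling, $f+t_0f^*\in\mathcal G$ for some large $t_0$. Let $P$ be a zero witnessing this, with $\partial_{u_i}F(P)\ne0$. Evaluate the function $F$ of $f+tf^*$ at $P+\zeta e_i$. This defines an entire function $G(\zeta,t)$ on $\mathbb C^2$. The product of the three witnessing quantities defines another entire function $\chi(\zeta,t)$.

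Let $\mathcal C$ be the irreducible component of $\{G=0\}$ through $(0,t_0)$. Near that point it is a graph over $t$. Since $\chi(0,t_0)\ne0$, the function $\chi$ has only countably many zeros on $\mathcal C$. It therefore suffices to show that the fibre $\mathcal C_t=\{\zeta:(\zeta,t)\in\mathcal C\}$ is nonempty for almost every real $t$.

Choose $\zeta_0$ such that $\{t:\zeta_0\in\mathcal C_t\}$ is discrete. The complement of $\mathcal C$ is pseudoconvex. In a pseudoconvex domain, minus the logarithm of the boundary distance along a fixed complex direction is plurisubharmonic (Hartogs). Thus
$$t\mapsto-\log\operatorname{dist}(\zeta_0,\mathcal C_t)$$
is subharmonic off that discrete set. It is finite near $t_0$, so it equals $-\infty$ only on a polar set. Polar sets meet $\mathbb R$ in measure zero, which proves (8). ∎

**The examples in (2).** On the cube, $\log F=\sum_i\log F_i(u_i,\eta_i)$. Expanding each summand separately gives $\mathcal L_{dJ+1}\le Ce^{-cJ}$, and Theorem 1 gives the matching lower bound.

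On the ball, after rescaling, $F=\varphi(\zeta\cdot\zeta)$ with $\zeta=u+\eta$. The entire function $\varphi$ is nonconstant, has order at most $1/2$, and satisfies $\varphi(0)>0$. So it has a zero $\lambda\ne0$. On the set $\zeta\cdot\zeta=\lambda$, the bordered determinant of $(\zeta\cdot\zeta-\lambda)/2$ is $-\lambda$. These zeros have rank $d$, and (5) matches Theorem 2(a).

### A.4 Proof of Theorem 3

Here we do not rescale $\sigma$.

**(a)** Fix $u$ and $\eta$. Let $\mathbb E_u$ denote expectation under the density proportional to $e^{-|x-u|^2/2\sigma^2}\mathbf 1_{\mathcal X}$. This law is a 1-Lipschitz image of $N(u,\sigma^2\mathrm{Id})$ (Caffarelli, 2000). By Gaussian concentration, every centred $L$-Lipschitz function $h$ satisfies $\mathbb E_uh^2\le\sigma^2L^2$ and $\mathbb E_ue^{th}\le e^{t^2\sigma^2L^2/2}$ for real $t$.

Take $h=\eta\cdot(f-\mathbb E_uf)$, a real unit vector $v$, and a complex $\tau$ with $|\tau|\le1/(2\sigma L)$. Since $|e^w-1-w|\le2(\cosh|w|-1)$,
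$$|\mathbb E_ue^{\tau h}-1|\le2(e^{1/8}-1)<\tfrac13.$$
By Cauchy–Schwarz, $|\mathbb E_u[v\cdot(x-\mathbb E_ux)e^{\tau h}]|\le\sigma e^{1/4}$. Therefore
$$v\cdot\nabla_u\log\mathbb E_ue^{\tau\eta\cdot f}=\frac{\mathbb E_u[v\cdot(x-\mathbb E_ux)e^{\tau h}]}{\sigma^2\,\mathbb E_ue^{\tau h}}$$
is holomorphic in $\tau$ and bounded by $2/\sigma$. At $\tau=1$ it equals $v\cdot\nabla\log(q_\eta/q_0)$. By Cauchy's estimates, its Taylor remainder there after degree $j$ is at most
$$\frac2\sigma\sum_{i>j}(2\sigma L)^i\le8L(2\sigma L)^j.$$
The Taylor polynomial uses as features the joint cumulants of $f$ under $\mathbb E_u$ of orders $1,\dots,j$. Together with $\log q_0$, these are $n_j$ features.

**(b)** Put $t=\sigma^2$ and $\ell=\log(Z(\eta)q_\eta)$. For $u$ near the interior point, $\ell$ is smooth up to $t=0$ and solves
$$\partial_t\ell=\tfrac12(\Delta\ell+|\nabla\ell|^2),\qquad\ell|_{t=0}=\eta\cdot f.$$
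By induction, the coefficient of $t^i$ in its Taylor expansion is a polynomial in $\eta$ of degree at most $i+1$ with no constant term. Its part of degree $i+1$ is $\sum_{|\alpha|=i+1}W_\alpha\eta^\alpha$, where
$$W_{e_a}=f_a,\qquad(|\alpha|-1)W_\alpha=\tfrac12\sum_{\beta+\gamma=\alpha,\ \beta,\gamma\ne0}\nabla W_\beta\cdot\nabla W_\gamma.$$
Uniformly on a small box, we therefore have
$$\partial_{u_1}\ell=\sum_{1\le|\alpha|\le j+1}t^{|\alpha|-1}a_{\alpha,t}(u)\,\eta^\alpha+O(t^{j+1}),\qquad a_{\alpha,t}=\partial_1W_\alpha+O(t).\tag{9}$$

Let $P_j$ be the Wronskian, in the first coordinate, of the $n_{j+1}-1$ functions $\partial_1W_\alpha$. To see that $P_j$ is a nonzero polynomial, take $f_a=e^{c_ax_1}$ with the $c_a$ positive and rationally independent. Then $W_\alpha$ is a positive multiple of $e^{(\alpha\cdot c)x_1}$, and these exponents are distinct and positive.

If $P_j\ne0$ at the chosen point, the Gram matrix of the $a_{\alpha,t}$ is bounded below for small $t$. So is that of the monomials $\eta^\alpha$. The kernel (9) thus has $n_{j+1}-1$ singular values of size at least $ct^j$. Its $L^2$ distance from every kernel of smaller rank is then at least $ct^j$. Since $q_\eta$ is bounded below on the box, uniformly for small $t$, squaring proves (b). ∎

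### A.5 Proof of Theorem 4

Let $G_u(\eta)=\int T(u|x)e^{\eta\cdot f(x)}\mu(dx)$. The kernel $\log G_u(\eta)=\log q_\eta(u)+\log Z(\eta)$ has finite rank for $\eta\in B$. Choosing a basis among its rows gives
$$\log G_u=\sum_ja_j(u)\log G_{u_j}.$$
The $a_j$ are continuous, because they are linear combinations of finitely many evaluations of $\log G_u$. By analyticity, the identity holds for all real $\eta$.

Fix $v\in\mathbb R^k$. Taking residues of logarithmic derivatives shows that the vanishing order of $\tau\mapsto G_u(\tau v)$ at any fixed complex point is a linear combination of the $a_j(u)$. This order is continuous in $u$ and integer-valued, so it is constant.

These entire functions have order at most one. Hadamard's theorem gives $G_u(\tau v)=e^{\alpha+\beta\tau}G_{u'}(\tau v)$ with $\alpha,\beta$ real. So the images of $T(u|\cdot)\mu$ and $T(u'|\cdot)\mu$ under $v\cdot f$ are, up to a factor, translates by $\beta$. They have the same compact support because $T>0$, and hence $\beta=0$.

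Thus $q_\eta(u)/q_\eta(u')=G_u(0)/G_{u'}(0)$ for all $\eta,u,u'$. Normalization gives $q_\eta=q_0$. ∎

## B Proof of Theorem 5

Let $P$ be the given zero, and renumber the coordinates so that $\partial_{u_1}\Phi(P)\ne0$. Set
$$S=\partial_{u_1}F/F,\qquad K=\partial_{u_1}^{\,r}S.$$
Both are holomorphic on $D_0=D\setminus\{F=0\}$, which is connected.

Write $\Pi(P',\varrho)$ for the polydisc with centre $P'$ and radius $\varrho$. Call it *admissible* if the closure of $\Pi(P',2\varrho)$ lies in $D_0$. In Steps 1 and 2 we translate $P$ to the origin.

**Step 1: points near the zero set.** By the implicit function theorem, $F$ is locally a nonvanishing function times $(u_1-\psi(u_2,\dots,u_d,\eta))^m$. Hence
$$K=c_0(u_1-\psi)^{-r-1}+O(1),\qquad c_0\ne0.\tag{10}$$
For the defining function $u_1-\psi$, Definition 3 says that $\nabla_\eta\psi\ne0$ and that this vector, together with the $\nabla_\eta\partial_{u_l}\psi$, spans at least $r$ dimensions. Renumber so that
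$$\nabla_\eta\psi,\ \nabla_\eta\partial_{u_2}\psi,\ \dots,\ \nabla_\eta\partial_{u_r}\psi$$
are independent at the origin. Set $u_{r+1}=\dots=u_d=0$ and $v=(u_2,\dots,u_r)$. For $r=1$, the variables $v,b',z$ are absent.

The map
$$\eta\mapsto\big(-\psi(0,\eta),\ \tfrac12[\nabla_v\psi(0,\eta)-\nabla_v\psi(0,0)]\big)\in\mathbb C^r$$
is a submersion at $0$. Let $\eta(b)$ be a local holomorphic right inverse with $\eta(0)=0$, where $b=(b_1,b')$. Write $\psi(v,b)$ for $\psi(v,\eta(b))$. By construction,
$$\nabla_b\psi=(-1,2v)+O(|v|^2),\qquad\nabla_b^2\psi=O(|v|^2).$$

Let $\epsilon_0>0$ be small. For $\omega=(t,z)\in\mathbb R\times\mathbb C^{r-1}$ with $|t|,|z|\le\epsilon_0$, put $b_\omega=(|z|^2+it,\bar z)$. The inverse function theorem gives $v_\omega=O(\epsilon_0)$ and $\lambda_\omega=1+O(\epsilon_0)$ such that
$$\nabla_b\psi(v_\omega,b_\omega)=\lambda_\omega(-1,2z).$$
For a complex parameter $s$, define
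$$\eta_\omega=\eta(b_\omega),\qquad u_\omega(s)=\big(\psi(v_\omega,b_\omega)+\lambda_\omega s,\ v_\omega,\ 0\big).$$

Take a second index $\tilde\omega=(\tilde t,\tilde z)$ and let $\Delta=b_{\tilde\omega}-b_\omega=(\Delta_1,\Delta')$. At the point $(u_\omega(s),\eta_{\tilde\omega})$, Taylor's formula gives
$$(u_1-\psi)/\lambda_\omega=s+H+O(\epsilon_0|\Delta|^2),$$
where
$$H=\Delta_1-2z\cdot\Delta'=|z-\tilde z|^2+i\big(\tilde t-t-2\operatorname{Im}(z\cdot\bar{\tilde z})\big).$$
Since $|\Delta'|^2=\operatorname{Re}H$, we have $|\Delta|^2\le C(\operatorname{Re}H+|H|^2)$.

Fix a small $\rho\in(0,1)$ and restrict $s$ to the disc $|s-\rho|<\rho$. There $|s|^2\le2\operatorname{Re}s$. Both $\operatorname{Re}s$ and $\operatorname{Re}H$ are nonnegative, so each is at most $|s+H|$. It follows that
$$|H|^2\le2|s+H|^2+2|s|^2\le C|s+H|.$$
The Taylor error is therefore $O(\epsilon_0|s+H|)$. For small $\epsilon_0$,
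$$\tfrac12|s+H|\le|u_1-\psi|\le2|s+H|.\tag{11}$$

The point $(\rho e_1,0)$ is not a zero of $F$. Choose an admissible polydisc $\Pi_1$ around it. Fix $\epsilon_0<\rho/2$ so small that (11) holds and that $(u_\omega(s),\eta_{\tilde\omega})\in\Pi_1$ whenever $|s-\rho|\le\epsilon_0$.

**Step 2: a large determinant.** For small $\delta>0$, restrict the indices to the grid
$$t\in\delta\mathbb Z,\qquad z\in\sqrt\delta\,(\mathbb Z+i\mathbb Z)^{r-1}.$$
There are $N=N(\delta)\asymp\delta^{-r}$ of them. By (11), the $N\times N$ matrix
$$M(s)=\delta^{r+1}\big[K(u_\omega(s),\eta_{\tilde\omega})\big]_{\omega,\tilde\omega}$$
is holomorphic on $|s-\rho|<\rho$.

Let $0<\kappa<1$ and $\operatorname{Re}s\ge\kappa\delta$. Fix a row $\omega$, and write $\tilde z=z+\sqrt\delta\,l$ and $\tilde t=t+\delta j$. Then
$$|s+H|\ge\delta\max(\kappa+|l|^2,\ |j-\theta_l|),$$
where $\theta_l$ is real and does not depend on $j$. By (10) and (11), the absolute row sum of $M(s)$ has the following contributions.

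- For each $l\ne0$, the sum over $j$ is at most $C|l|^{-2r}$. This is summable over $l\in\mathbb Z^{2r-2}\setminus\{0\}$, with a bound independent of $\kappa$.
- For $l=0$, the sum is at most $C\kappa^{-r-1}$. If $s$ is real, then $\theta_0=0$, and the terms with $j\ne0$ have a bound independent of $\kappa$.
- The remainder in (10) contributes $O(N\delta^{r+1})=O(\delta)$.

At $s_0=2\kappa\delta$, each diagonal entry has modulus at least $|c_0|(4\kappa)^{-r-1}-O(\delta^{r+1})$. Fix $\kappa$ so small that, for all small $\delta$, this exceeds the off-diagonal row sum by at least one. Gershgorin's theorem then gives
$$|\det M(s_0)|\ge1,\qquad|\det M(s)|\le C^N\quad\text{for }|s-\rho|\le\rho-\kappa\delta.$$

By the three-circles theorem,
$$\phi(\varrho)=\max_{|s-\rho|\le\varrho}N^{-1}\log|\det M(s)|$$
is convex in $\log\varrho$. We have shown that $\phi(\rho-2\kappa\delta)\ge0$ and $\phi(\rho-\kappa\delta)\le C$. Its slope to the left of $\rho-2\kappa\delta$ is thus at most $C/\delta$, and
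$$\phi(\epsilon_0)\ge-C/\delta.\tag{12}$$

**Step 3: transport.** For an admissible polydisc $\Pi$, let
$$\mathcal V_\delta(\Pi)=\sup\Big\{\big|\det[K(u^{(i)},\eta^{(j)})]_{i,j\le N}\big|^{1/N}:\ (u^{(i)},\eta^{(i)})\in\Pi\Big\}.$$
Call $\Pi$ *rich* if there is a constant $C$ with $\mathcal V_\delta(\Pi)\ge e^{-C/\delta}$ for all small $\delta$. By (12), $\Pi_1$ is rich. An admissible polydisc containing a rich one is also rich.

Richness passes to smaller concentric polydiscs as well. Dilate a configuration in $\Pi(P',\varrho)$ about $P'$ by a complex factor $\tau$. The determinant is holomorphic for $|\tau|\le2$, and its modulus is at most $(CN)^N$. For $\varrho'<\varrho$, the three-circles theorem gives
$$\mathcal V_\delta(\Pi(P',\varrho))\le\mathcal V_\delta(\Pi(P',\varrho'))^{\theta}(CN)^{1-\theta},$$
where $\theta\in(0,1)$ depends only on $\varrho'/\varrho$. Since $N$ is polynomial in $1/\delta$, richness is preserved.

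Richness is therefore a property of the centre alone, and we check that it is locally constant. Suppose that $\Pi(P',4\varrho)$ is admissible and $P''\in\Pi(P',\varrho)$. The polydisc of radius $2\varrho$ about either point is admissible and contains the polydisc of radius $\varrho$ about the other. Since $D_0$ is connected, every admissible polydisc is rich.

**Step 4: comparison with a low-rank kernel.** Fix $P_2\in U$. Let $I\subset U$ be the real cube with centre $P_2$ and half-side $\varrho$, with normalized measure. Expansion in Legendre polynomials gives a constant $A>1$, depending only on $d+k$, such that
$$\sup_{\Pi(P_2,2\varrho)}|p|\le A^J\|p\|_{L^2(I)}$$
for every polynomial $p$ of degree at most $J$ in each variable. Fix $\varrho$ so small that $\Pi(P_2,\varrho)$ is admissible and the Taylor polynomials $S_J$ of $S$ satisfy
$$\sup_{\Pi(P_2,2\varrho)}|S-S_J|\le C(2A)^{-J}.$$

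Suppose that a kernel $R$ of rank at most $n$ satisfies $\|S-R\|_{L^2(I)}\le\varepsilon$, where $0<\varepsilon<1$. Let $R_J$ be its orthogonal projection onto the polynomials of degree at most $J$ in each variable. This projection is a tensor product, so $R_J$ also has rank at most $n$. The projection fixes $S_J$, so
$$\|R_J-S_J\|_{L^2(I)}\le\varepsilon+C(2A)^{-J}.$$
Choose $J$ with $(2A)^J\asymp1/\varepsilon$, and put $\gamma=\log2/\log(2A)$. Then
$$\sup_{\Pi(P_2,2\varrho)}|S-R_J|\le A^J\varepsilon+C2^{-J}\le C\varepsilon^\gamma.$$
By Cauchy's estimates, $K$ is within $C\varepsilon^\gamma$ of $\partial_{u_1}^{\,r}R_J$ on $\Pi(P_2,\varrho)$. The latter kernel has rank at most $n$.

Take $\delta=cn^{-1/r}$, with $c$ small enough that $N\ge2n$ and the richness bound applies. Every matrix $[K(u^{(i)},\eta^{(j)})]$ sampled in $\Pi(P_2,\varrho)$ has all its singular values at most $CN$. All but $n$ of them are at most $CN\varepsilon^\gamma$. Hence
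$$e^{-C/\delta}\le\mathcal V_\delta(\Pi(P_2,\varrho))\le CN\varepsilon^{\gamma/2}.$$
This gives $\varepsilon\ge\exp(-Cn^{1/r})$. Since $S$ is one component of $\nabla_uF/F$ and $I\subset U$ is fixed, the theorem follows. ∎
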